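# Limits of Acceleration for Nonsmooth Difference-of-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far gradient and coordinate descent (CD) methods can be accelerated on objectives $f+\phi-h$. Here $f$ is convex and $L$-smooth in each of $m$ blocks, $\phi$ is simple and convex, and $h$ is convex and nonsmooth. Known methods find an $\varepsilon$-critical point with $O(mT)$ block queries, where $T=L\Delta/\varepsilon^2$ and $\Delta$ is the initial gap. For $M$-Lipschitz $h$, we prove that the optimal complexity is $m\,T^{1-\Theta(\varepsilon/M)}$. First, we attain this bound by a proximal CD method whose momentum is a power-law average of past steps. At every fixed accuracy, it improves the known dependence on $L$ by a polynomial factor. Second, we prove the corresponding lower bound for all randomized algorithms, even those that solve proximal subproblems exactly. Consequently, unaccelerated methods are optimal precisely when $\varepsilon=O(M/\log T)$. Both bounds extend to concave parts that also have curvature $\mu$, where the possible speed-up is $\min\{L/\mu,T\}^{\Theta(\varepsilon/M)}$.

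## 1 Introduction

Coordinate updates and momentum are two standard ways to speed up first-order methods on large problems. This paper asks what they can achieve on the difference-of-convex (DC) problem

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+\phi(x)-h(x),\tag{1}$$

where all three functions are convex, $f$ is smooth, and $\phi$ is block separable. The function $h$ need not be smooth or separable.

Deng and Lan [4] developed CD methods for (1), two of which use accelerated coordinate descent. Their method ACPP treats negative curvature bounded by $\mu$, which corresponds to a smooth $h$. It saves a factor $\sqrt{L/\mu}$, up to a logarithm. Their method ACPDC treats a nonsmooth Lipschitz $h$. It performs best in their experiments with such an $h$, but its guarantee has the same order $mL/\varepsilon^2$ as their unaccelerated method RCSD. They note a similar gap between theory and practice for the extrapolated proximal DC algorithm [15]. This leaves open whether acceleration is possible at all when the concave part is nonsmooth.

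We answer this question for every $h$ that satisfies

$$\|v-v'\|\le M+\mu\|x-x'\|\qquad\text{for all }v\in\partial h(x),\ v'\in\partial h(x').\tag{2}$$

The setting of ACPDC is $\mu=0$, and that of ACPP is $M=0$. A $\mu$-weakly convex $f$ with an $M/2$-Lipschitz $h$ is also covered, after adding $\frac\mu2\|x\|^2$ to both. Put

$$T=\frac{L\Delta}{\varepsilon^2},\qquad \kappa=\min\Bigl\{\frac L\mu,\ T\Bigr\}.$$

Let $\mathcal Q$ be the worst-case number of block queries that the best randomized algorithm needs to find an $\varepsilon$-critical point. Section 2 gives the precise definitions.

**Theorem 1.** *There is a universal constant $C$ such that, whenever $0\le\mu\le L$, $\varepsilon\le M/C$ and $T\ge C$,*

$$C^{-1}\,mT\,\kappa^{-C\varepsilon/M}\ \le\ \mathcal Q\ \le\ C\,mT\,\kappa^{-\varepsilon/(CM)}.$$

Our first result is the upper bound. For fixed $M,\Delta,\mu$ and $\varepsilon$, it grows as a power of $L$ strictly below one. To our knowledge, no earlier method achieves this for a general nonsmooth concave part, even for $m=1$. The method extrapolates with weights that decay like $n^{-1-\alpha}$, where $\alpha$ is proportional to $\varepsilon/M$.

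Our second result is the lower bound, which shows that the exponent must depend on the accuracy in this way. In particular, no bound of the form $mL^{0.99}\,C(M,\Delta,\mu,\varepsilon)$ is possible. Together, the two results show that the unaccelerated order $mT$ is optimal if and only if $\varepsilon\log\kappa=O(M)$. Thus subgradient jumps only logarithmically larger than $\varepsilon$ remove the entire factor $\sqrt{L/\mu}$ gained in the smooth case.

**Related work.** Rates of order $L/\varepsilon^2$ with a nonsmooth concave part appear in [8] for gradient methods and in [4, 14] for CD. The DC algorithm has been analyzed tightly in [1, 6], and Gratton and Toint [6] conclude that this algorithm gains nothing in the worst case from the DC structure. Acceleration under bounded negative curvature is established in [2, 4].

The closest lower bound is the $\Omega(T)$ bound of Carmon, Duchi, Hinder and Sidford [3] for smooth nonconvex functions. Their function is a chain of about $T$ nonconvex links. Splitting it link by link gives $\mu\asymp L$ or $M\asymp\varepsilon\sqrt T$, far from the threshold $M\asymp\varepsilon\log\kappa$. Kong and Lewis [9] and Kornowski [10] study the different criterion of Goldstein stationarity.

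Several of our tools have earlier sources. Summing subgradient inequalities with convolution weights is the multiplier technique of Zames and Falb [18], brought to optimization in [11]. Our weights are the Grünwald–Letnikov coefficients of fractional calculus. Fractional gradient flows are studied in [7], and infinite-memory methods for quadratics in [17]. Extrapolating the center of an inexact proximal step follows [12]. Our lower bound uses the chain and random-rotation framework of [3, 16]. The new ingredients are a pair of time-reversed multipliers for the two DC components, and a chain whose completed links stop contributing to the slope of $h$.

**Outline of the paper.** Section 2 fixes the model. Section 3 presents the method and proves the upper bound. Section 4 proves the lower bound. Section 5 specializes the results to sparse learning, and Section 6 concludes.

## 2 Notations and Preliminaries

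We write $x=(x_1,\dots,x_m)$ for the block decomposition and put $g=f+\phi$. All norms are Euclidean unless stated otherwise. Our assumptions are as follows.

1. $f$ is convex and differentiable, and $\nabla_if$ is $L$-Lipschitz in the block $x_i$.
2. $\phi(x)=\sum_i\phi_i(x_i)$ is proper, closed and convex, with known proximal maps.
3. $h:\mathbb R^d\to\mathbb R$ is convex and satisfies (2).
4. A point $x^{\rm in}$ with $F(x^{\rm in})-\inf F\le\Delta$ is given.

Unequal block constants reduce to this case by rescaling the blocks, which amounts to using the weighted norm $\|\cdot\|_{[1]}$ of [4].

A *block query* $(x,i)$ returns $\nabla_if(x)$ and the $i$-th block of $v(x)$, where $v(x)\in\partial h(x)$ is a fixed selection. Optimality is measured by the prox-mapping of [4] with proximal weight $L$:

$$p(x,v)=L(x-\bar x),\qquad \bar x=\operatorname*{argmin}_y\Bigl\{g(y)-\langle v,y\rangle+\tfrac L2\|y-x\|^2\Bigr\}.$$

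A point $x$ is *$\varepsilon$-critical* if $\|p(x,v)\|\le\varepsilon$ for some $v\in\partial h(x)$. The complexity $\mathcal Q$ is the least number of block queries with which a randomized algorithm outputs such a point with probability at least $2/3$, on every instance with $m$ blocks of any dimension.

Suppose that $\phi=0$ and $\nabla f$ is $L$-Lipschitz; the latter is automatic for $m=1$. Then $p=\nabla f(\bar x)-v$, so monotonicity and smoothness give

$$\|p(x,v)\|\le\|\nabla f(x)-v\|\le2\|p(x,v)\|.\tag{3}$$

In this case the measure is the usual gradient norm, up to a factor of two.

We need two facts about approximate subgradients.

**Lemma 2.** *(a) Let $\Phi=g-\langle v,\cdot\rangle+\frac\nu2\|\cdot-y\|^2+\text{const}$ have minimizer $\hat x$, and put $u=v-\nu(\hat x-y)$. If $e=\Phi(x^+)-\Phi(\hat x)$ is finite, then $\frac\nu2\|x^+-\hat x\|^2\le e$ and*

$$g(x)\ge g(x^+)+\langle u,x-x^+\rangle-e\quad\text{for all }x.$$

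*(b) If $g(y)\ge g(x)+\langle u,y-x\rangle-D$ for all $y$, then $\|p(x,v)\|^2\le2LD+\|u-v\|^2$.*

*Proof.* (a) We have $u\in\partial g(\hat x)$ and

$$e=\bigl[g(x^+)-g(\hat x)-\langle u,x^+-\hat x\rangle\bigr]+\tfrac\nu2\|x^+-\hat x\|^2.$$

Both terms are nonnegative, so both are at most $e$. The subgradient inequality at $\hat x$ then gives the second claim.

(b) Write $p=p(x,v)$. Since $v+p\in\partial g(\bar x)$, we have $g(x)\ge g(\bar x)+\langle v+p,p\rangle/L$. Adding the hypothesis at $y=\bar x$ gives

$$\|p\|^2\le LD+\langle u-v,p\rangle\le LD+\tfrac12\|u-v\|^2+\tfrac12\|p\|^2.\qquad∎$$

## 3 Proximal DC Method with Power-Law Momentum

For $\alpha\in[0,1/100]$, define

$$a_n=\prod_{i=1}^n\Bigl(1-\frac\alpha i\Bigr),\qquad w_n=a_{n-1}-a_n=\frac{\alpha\,a_{n-1}}n,$$

with $a_0=1$. The weights $w_n$ decrease from $w_1=\alpha$ to zero. By the binomial series,

$$1-\sum_{n\ge1}w_nz^n=(1-z)^\alpha.\tag{4}$$

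The method runs in stages. Each stage begins with one long proximal step, followed by $N$ short steps with momentum. We may assume $\mu>0$, since (2) remains true when $\mu$ is increased.

> **Algorithm 1.**
>
> **Input:** $x^{\rm in}$, $\mu\in(0,L]$, $\alpha\in[0,1/100]$, and the number of stages $S$.
>
> Set $N=\lfloor\sqrt{L/\mu}\rfloor$, $\theta=N^{-4\alpha}/17$, $\nu_{-1}=\mu$, and $\nu_t=L$ for $t\ge0$.
>
> In each stage, let $x^{-1}$ be the last iterate of the previous stage, or $x^{\rm in}$ in the first stage. For $t=-1,0,\dots,N-1$:
>
> 1. Compute $v^t=v(x^t)$.
> 2. Set $y^t=x^t+\sum_{n=1}^tw_n(x^{t-n+1}-x^{t-n})$, where the sum is empty for $t\le0$.
> 3. Set $\Phi_t(x)=g(x)-h(x^t)-\langle v^t,x-x^t\rangle+\frac{\nu_t}2\|x-y^t\|^2$.
> 4. Obtain $x^{t+1}$ by $\lceil m\sqrt{1+L/\nu_t}\,\ln(2/\theta)\rceil$ iterations of APCG on $\Phi_t$, started at $x^t$.
>
> **Output:** a pair $(x^t,v^t)$, with the stage and $t\in\{0,\dots,N-1\}$ chosen uniformly.

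### The convex subproblem

APCG is the accelerated proximal coordinate gradient method of Lin, Lu and Xiao. It uses one block gradient per iteration. The following case of their theorem is the only convergence result that we import.

**Theorem 3** ([13]; also stated in [4]). *Let $\Phi$ be as in Lemma 2(a), with $\nu>0$. After $k$ iterations from $x\in\operatorname{dom}\phi$, APCG returns $x^+$ with*

$$\mathbb E\,\Phi(x^+)-\Phi(\hat x)\le\Bigl(1-\tfrac1m\sqrt{\tfrac{\nu}{L+\nu}}\Bigr)^k\Bigl[\Phi(x)-\Phi(\hat x)+\tfrac\nu2\|x-\hat x\|^2\Bigr].$$

The bracket is at most $2[\Phi(x)-\Phi(\hat x)]$. Hence the errors $e_t=\Phi_t(x^{t+1})-\min\Phi_t$ satisfy, conditionally on the past,

$$\mathbb E\,e_t\le\theta\,[\Phi_t(x^t)-\min\Phi_t].\tag{5}$$

Including the subgradients of $h$, a stage uses $O(mN(1+\alpha\ln N))$ block queries.

### Properties of the weights

For a sequence $s=(s^0,\dots,s^{N-1})$ of vectors or scalars, write $\|s\|^2=\sum_t\|s^t\|^2$. Define

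$$(Ws)^t=\sum_{n=1}^tw_ns^{t-n},\qquad B=I-W,\qquad a=a_{N-1},\qquad c_t=a_t-a.$$

The key property is part (c) below: $B$ is symmetric up to a relative error $O(\alpha)$, uniformly in $N$.

**Lemma 4.** *For every sequence $s$:*

*(a) $N^{-2\alpha}\le a\le N^{-\alpha}$ and $\|c\|\le4\alpha a\sqrt N$;*

*(b) $\|Ws\|\le\|s\|\le\|Bs\|/a$;*

*(c) $\|(B^\top-B)s\|\le4\alpha\|Bs\|$.*

*Proof.* (a) We have $a\le\exp(-\alpha\sum_{n<N}1/n)\le N^{-\alpha}$. Also,

$$-\ln(1-\alpha/n)\le\frac{\alpha}{(1-\alpha)n}\le2\alpha\ln(1+1/n).$$

Summing over $t<n<N$ gives $a_t/a\le(N/(t+1))^{2\alpha}$. The case $t=0$ is the lower bound on $a$. Moreover,

$$\frac{\|c\|^2}{a^2}\le N\int_0^1(u^{-2\alpha}-1)^2\,du=\frac{8\alpha^2N}{(1-2\alpha)(1-4\alpha)}\le16\alpha^2N.$$

(b) The matrix $W$ is nonnegative, with row and column sums at most $1-a$. Hence $\|W\|\le1-a$, which gives both inequalities.

(c) Extend $s$ by zero to $\mathbb Z$, and let $\widetilde B$ be the convolution $(\widetilde Bs)^t=s^t-\sum_{n\ge1}w_ns^{t-n}$ on $\mathbb Z$. By (4), its symbol is $\beta(\omega)=(1-e^{i\omega})^\alpha$. Since $\operatorname{Re}(1-e^{i\omega})\ge0$, we have $|\arg\beta|\le\pi\alpha/2$, and so $|\bar\beta-\beta|\le\pi\alpha|\beta|$. By Parseval's identity, $\tilde\zeta=(\widetilde B^\top-\widetilde B)s$ satisfies $\|\tilde\zeta\|\le\pi\alpha\|\widetilde Bs\|$.

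The sequence $\widetilde Bs$ vanishes for $t<0$ and equals $Bs$ for $0\le t<N$. For $t\ge N$ it equals $-\tilde\zeta$, because $\widetilde B^\top s$ vanishes there. Thus

$$\|\tilde\zeta\|^2\le\pi^2\alpha^2\bigl(\|Bs\|^2+\|\tilde\zeta\|^2\bigr),$$

which gives $\|\tilde\zeta\|\le4\alpha\|Bs\|$. Finally, $(B^\top-B)s$ is the restriction of $\tilde\zeta$ to $0\le t<N$. ∎

### Analysis of Algorithm 1

Fix a stage, and let $\hat x^{t+1}$ minimize $\Phi_t$. Put

$$s^t=x^{t+1}-x^t,\qquad r^t=x^{t+1}-\hat x^{t+1},\qquad u^t=v^t-\nu_t(\hat x^{t+1}-y^t).$$

Sequences and sums over $t$ range over $0\le t<N$. Let $b=Bs$, so that $b^t=x^{t+1}-y^t$. Let $E=\sum_te_t$ and $G=\Phi_{-1}(x^{-1})-\min\Phi_{-1}$. Lemma 2(a) gives

$$g(x)\ge g(x^{t+1})+\langle u^t,x-x^{t+1}\rangle-e_t\qquad(\text{all }x,\ t\ge-1),\tag{6}$$

$$u-v=-L(b-r),\qquad L\|r\|^2\le2E.\tag{7}$$

Finally, define

$$D_t=g(x^t)-g(x^{t+1})+\langle u^t,s^t\rangle+e_t,\qquad V=\sum_tD_t+\tfrac L2\|b\|^2+E.$$

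By (6), each $D_t$ is nonnegative.

**Proposition 5.** *For every realization of a stage, $\sum_t\|p(x^t,v^t)\|^2\le4LV$ and*

$$V\le a\,[F(x^0)-F(x^N)]+\frac{864\,\alpha^2M^2N}L+\frac a5G+2e_{-1}+8E.\tag{8}$$

*Proof.* Inequality (6) can be rewritten as $g(x)\ge g(x^t)+\langle u^t,x-x^t\rangle-D_t$. Lemma 2(b) and (7) therefore give

$$\sum_t\|p(x^t,v^t)\|^2\le2L\sum_tD_t+2L^2\|b\|^2+4LE\le4LV.$$

We prove (8) in four steps.

*Step 1: bounding the subgradients.* Subtracting $\langle v^{-1},\cdot\rangle$ from both $g$ and $h$ changes none of $F$, $\Phi_t$, $D_t$ or $u-v$. We may thus assume $v^{-1}=0$. By strong convexity,

$$\mu\|\hat x^0-x^{-1}\|\le\sqrt{2\mu G},\qquad\mu\|x^0-\hat x^0\|\le\sqrt{2\mu e_{-1}}.$$

Also $\|x^t-x^0\|\le\sqrt N\|s\|$. By (2), the vector $u^{-1}$ and all subgradients of $h$ at $x^0,\dots,x^N$ have norm at most

$$\Gamma=\Gamma_0+\mu\sqrt N\|s\|,\qquad\Gamma_0=M+\sqrt{2\mu G}+\sqrt{2\mu e_{-1}}.$$

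*Step 2: two multipliers.* We test the subgradients of $g$ against future iterates, and those of $h$ against past iterates. Put $\gamma^t=g(x^{t+1})-g(x^t)$ and $\eta^t=h(x^{t+1})-h(x^t)$.

Apply (6) at $x=x^{\min\{t+1+n,N\}}$, multiply by $w_n-w_{n+1}\ge0$, and sum over $n\ge1$. These multipliers add up to $\alpha$, so

$$\sum_{n=1}^{N-1-t}w_n\bigl[\gamma^{t+n}-\langle u^t,s^{t+n}\rangle\bigr]+\alpha e_t\ge0.$$

Adding the left side to the definition of $D_t$ gives

$$D_t\le\langle u^t,(B^\top s)^t\rangle-(B^\top\gamma)^t+(1+\alpha)e_t.\tag{9}$$

Next, evaluate the subgradient inequality for $v^t\in\partial h(x^t)$ at $x^{t+1}$ with weight $1$, and at $x^{\max\{t-n,0\}}$ with weight $w_n-w_{n+1}$. Summing gives

$$0\le(B\eta)^t-\langle v^t,(Bs)^t\rangle.\tag{10}$$

Row $t$ of $B$ sums to $a_t$, and column $t$ sums to $a_{N-1-t}$. Put $\zeta=(B^\top-B)s$. Adding (9) and (10) over $t$ yields

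$$\sum_tD_t\le\langle u-v,b+\zeta\rangle+\langle v,\zeta\rangle+Z+(1+\alpha)E,\tag{11}$$

where

$$Z=a\,[F(x^0)-F(x^N)]-\sum_tc_t\gamma^t+\sum_tc_{N-1-t}\,\eta^t.$$

*Step 3: the function values.* Since $c_t=\sum_{t<n<N}w_n$, inequality (6) with $t=-1$ gives

$$-\sum_tc_t\gamma^t=\sum_{n=1}^{N-1}w_n\,[g(x^0)-g(x^n)]\le\Gamma\sum_tc_t\|s^t\|+e_{-1}.$$

Convexity of $h$ gives $\eta^t\le\Gamma\|s^t\|$. By Lemma 4, $\|c\|\|s\|\le4\alpha\sqrt N\|b\|$ and $\langle v,\zeta\rangle\le4\alpha\Gamma\sqrt N\|b\|$. Hence

$$\langle v,\zeta\rangle+Z\le a\,[F(x^0)-F(x^N)]+12\alpha\Gamma\sqrt N\|b\|+e_{-1}.\tag{12}$$

*Step 4: absorbing the errors.* We have $N/a\le N^2\le L/\mu$. Thus $\mu N\le aL$ and $\mu N\|s\|\le L\|b\|$. Using $12\alpha\le1/8$ and $\Gamma_0^2\le3M^2+6\mu(G+e_{-1})$, we obtain

$$\begin{aligned}12\alpha\Gamma\sqrt N\|b\|&\le\tfrac L4\|b\|^2+288\,\alpha^2\Gamma_0^2N/L\\&\le\tfrac L4\|b\|^2+864\,\alpha^2M^2N/L+\tfrac a5(G+e_{-1}).\end{aligned}$$

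By (7) and $\|\zeta\|\le\|b\|/8$,

$$\langle u-v,b+\zeta\rangle\le-\tfrac78L\|b\|^2+\tfrac98L\|r\|\|b\|\le-\tfrac34L\|b\|^2+\tfrac{81}{16}E.$$

Substituting these two estimates and (12) into (11) proves (8). ∎

**Theorem 6.** *The output $(x,v)$ of Algorithm 1 satisfies*

$$\mathbb E\|p(x,v)\|^2\le\frac{12L\Delta}{SN^{1+\alpha}}+7000\,\alpha^2M^2.$$

*Proof.* The algorithm has finitely many possible runs, so all expectations are finite. Condition on the start of a stage, and put $\theta'=\theta/(1-\theta)$. Lemma 4(a) gives $\theta'\le a^2/16$.

For $t\ge0$, we have $\Phi_t(x^t)=F(x^t)+\frac L2\|(Ws)^t\|^2$ and $\Phi_t\ge F$. By (5) and Lemma 4(b),

$$\mathbb E\,E\le\theta'\sum_t\mathbb E[\Phi_t(x^t)-\Phi_t(x^{t+1})]\le\theta'\,\mathbb E\bigl[F(x^0)-F(x^N)+V/a^2\bigr].$$

For the long step, (5) gives $\mathbb E\,e_{-1}\le\theta G\le aG/17$. Since $\Phi_{-1}\ge F$, with equality at $x^{-1}$, it also gives $\mathbb E[F(x^{-1})-F(x^0)]\ge(1-\theta)G\ge G/2$.

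Put $a'=a+8\theta'\in[a,\frac32a]$. Taking expectations in (8) yields

$$\begin{aligned}\tfrac12\mathbb EV&\le a'\,\mathbb E[F(x^0)-F(x^N)]+\tfrac a2G+864\,\alpha^2M^2N/L\\&\le a'\,\mathbb E[F(x^{-1})-F(x^N)]+864\,\alpha^2M^2N/L.\end{aligned}$$

The function values telescope over the stages to at most $\Delta$. Now apply the first claim of Proposition 5, divide by $SN$, and use $a\le N^{-\alpha}$. ∎

Thus momentum of order $\alpha$ gains a factor $N^\alpha$ and leaves a residual of order $\alpha M$. Balancing the two gives the upper bound in Theorem 1.

**Corollary 7.** *If $\varepsilon\le M$ and $T\ge1$, then $\mathcal Q=O\bigl(mT\kappa^{-\varepsilon/(1000M)}\bigr)$.*

*Proof.* Replace $\mu$ by $L/\kappa\ge\mu$. Take $\alpha=\varepsilon/(250M)$ and $S=\lceil96T/N^{1+\alpha}\rceil$. Then $\mathbb E\|p\|^2\le\varepsilon^2/4$, so the output is $\varepsilon$-critical with probability at least $3/4$.

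Since $N^{1+\alpha}\le\kappa\le T$, we have $SN=O(TN^{-\alpha})$. Also, $1+\alpha\ln N\le2N^{\alpha/2}$ and $N\ge\sqrt\kappa/2$. The number of queries is therefore $O(mTN^{-\alpha/2})=O(mT\kappa^{-\alpha/4})$. ∎

**Remark 8.** For $m=1$, each short step can be a single proximal gradient step. Run the method with $L'=16L$ in place of $L$, and for $t\ge0$ set

$$x^{t+1}=\operatorname{prox}_{\phi/L'}\bigl(y^t-(\nabla f(y^t)-v^t)/L'\bigr).$$

Then (6) and (7) hold with $u^t=v^t-L'b^t$, $r^t=0$ and $e_t=\frac L2\|b^t\|^2$. Since $8E\le V/2$, Theorem 6 holds with $L'$. This is the extrapolated proximal DC step of [15], with its one-step momentum replaced by a power-law average.

## 4 Lower Bound for Randomized Algorithms

We build a chain of $K$ links that must be discovered one at a time. The difficulty is that the subgradient jumps of all the links together must stay bounded independently of $K$.

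To achieve this, each link has $J$ levels, and the slope of $h$ halves from one level to the next. At each level, a fraction $\delta$ of the slope pushes the link toward the next level. Near a critical point, the total slope outside the last level is therefore $O(1/\delta)$. The price is that each link uses about $\kappa^{2\delta}$ units of the objective gap.

### The hard instance

Fix $\delta\in(0,1/4]$, $\kappa\ge1$ and an integer $K\ge1$. Put $J=2+\lfloor\log_4\kappa\rfloor$, so that $4^{J-2}\le\kappa\le4^J$. Let $\delta_0=1/4$, $\delta_j=\delta$ for $0<j<J$, and $\delta_J=0$. Define

$$\rho_0=6,\qquad\rho_{j+1}=\frac{\rho_j+4}{\frac12-\delta_j}\quad(0\le j\le J-2),\qquad\rho_J=8\rho_{J-1}.$$

In particular, $\rho_1=40$ and $\rho_{j+1}\ge2\rho_j$.

The variable is $z\in\mathbb R^{K\times J}$, with one row per link. With the conventions $z_{k0}=6$ and $z_{k,J+1}=0$, put

$$\ell_{kj}(z)=2^{-j}(z_{kj}+\delta_jz_{k,j+1}),\qquad0\le j\le J.$$

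Let $P$ be the polytope of pairs $(\xi,\lambda)$ with $\lambda_1=1$, $\lambda_{K+1}=0$ and, for $1\le k\le K$,

$$0\le\lambda_k\le1,\qquad\xi_{kj}\ge0,\qquad\xi_{k0}\le\lambda_k,\qquad\sum_{j=0}^J\xi_{kj}\le\lambda_k+\lambda_{k+1}.$$

Write $|\xi|^2=\sum_k\sum_{j=0}^{J-1}4^{-j}\xi_{kj}^2$. The two components are

$$\bar f(z)=\frac12\sum_{k}\sum_{j=1}^J\operatorname{dist}\bigl(z_{kj},[-1,\rho_j]\bigr)^2,$$

$$\bar h(z)=\max_{(\xi,\lambda)\in P,\ |\xi|\le1/\delta}\Bigl\{\sum_{k}\sum_{j=0}^J\xi_{kj}\ell_{kj}(z)-10\sum_{k=2}^K\lambda_k-\frac12\sum_k\xi_{kJ}^2\Bigr\}.\tag{13}$$

Both are convex, and $\nabla\bar f$ is $1$-Lipschitz. The maximizers in (13) form a convex set. By Danskin's theorem, the subgradients of $\bar h$ at $z$ are exactly the arrays

$$v_{kj}=2^{-j}\xi_{kj}+2^{1-j}\delta_{j-1}\xi_{k,j-1},\qquad(\xi,\lambda)\text{ a maximizer}.\tag{14}$$

Each row of $\xi$ sums to at most $2$, so $0\le v_{kj}\le1$ and $\|v\|\le2\sqrt K$.

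**Lemma 9.** *(a) $\bar h$ is Lipschitz with constant $\Lambda=\frac5{4\delta}+2^{1-J}\sqrt K$. It satisfies (2) with $(M,\mu)=(5/\delta,\ 2\cdot4^{-J})$.*

*(b) $\bar F=\bar f-\bar h$ satisfies $\bar F(0)-\inf\bar F\le200K\kappa^{2\delta}$.*

*Proof.* (a) Separate the terms $2^{-J}\xi_{kJ}$ from (14). They form a vector of norm at most $2^{1-J}\sqrt K$. The remainder has norm at most $\frac54|\xi|\le\frac5{4\delta}$. This gives the Lipschitz bound.

Let $v,v'$ be subgradients at $z,z'$, arising from $\xi,\xi'$. Put $A=2^{-J}\|\xi_{\cdot J}-\xi'_{\cdot J}\|$, so that $\|v-v'\|\le\frac5{2\delta}+A$. Adding the optimality conditions of the two maximizers gives

$$4^JA^2\le\langle v-v',z-z'\rangle\le\bigl(\tfrac5{2\delta}+A\bigr)\|z-z'\|.$$

Hence either $A\le\frac5{2\delta}$ or $A\le2\cdot4^{-J}\|z-z'\|$, which proves the claim.

(b) Put $q=2/(1-2\delta)$. For $1\le j\le J-2$ we have $\rho_{j+1}+8\le q(\rho_j+8)$, so $\rho_{J-1}\le48q^{J-2}$. Since $1-2\delta\ge4^{-2\delta}$,

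$$2^{-J}\rho_J\le96(1-2\delta)^{-(J-2)}\le96\kappa^{2\delta}.$$

Let $z'$ be the projection of $z$ onto the box $\prod_{k,j}[-1,\rho_j]$. For $j<J$ we have $\ell_{kj}(z')\le2^{-j-1}\rho_{j+1}$. Thus every $\ell_{kj}(z')$ is at most $2^{-J}\rho_J$, and $\bar h(z')\le192K\kappa^{2\delta}$. It follows that

$$\bar F(z)\ge\tfrac12\|z-z'\|^2-2\sqrt K\|z-z'\|-\bar h(z')\ge-200K\kappa^{2\delta}.$$

Finally, $\bar F(0)=-\bar h(0)\le0$. ∎

Call row $k$ *dormant* at $z$ if $|z_{kj}|<1$ for $1\le j\le J$. In a dormant row, $\ell_{k0}<7$ and $\ell_{kj}<1$ for $j\ge1$. The next lemma shows that a query reveals at most one new row.

**Lemma 10.** *On the open set where rows $n,\dots,K$ are dormant, $\bar f$ and $\bar h$ do not depend on rows $n+1,\dots,K$.*

*Proof.* This is clear for $\bar f$. Suppose that a maximizer in (13) has $\lambda_k=t>0$ for some $k>n$. Set $\lambda_k$ and $\xi_{k0}$ to zero. Then restore feasibility by removing mass at most $t$ from the entries $j\ge1$ in each of rows $k-1$ and $k$. This is possible because $\xi_{k-1,0}\le\lambda_{k-1}$.

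Neither $|\xi|$ nor the quadratic penalty increases, and the objective grows by at least $(10-7-1-1)t>0$. This is a contradiction. Hence every maximizer has $\lambda_k=0$, and therefore $\xi_{kj}=0$, for all $k>n$. The maximum can thus be restricted to such pairs, for which the objective does not involve rows $n+1,\dots,K$. ∎

**Lemma 11.** *If row $K$ is dormant at $z$, then $\|\nabla\bar f(z)-v\|>1/5$ for every $v\in\partial\bar h(z)$.*

*Proof.* Suppose that $e=\nabla\bar f(z)-v$ has norm at most $1/5$, and let $(\xi,\lambda)$ give $v$ in (14). Since $0\le v_{kj}\le1$, we have $-2\le z_{kj}\le\rho_j+2$.

Put $\ell^*_{kj}=\ell_{kj}(z)$ for $j<J$, and $\ell^*_{kJ}=\ell_{kJ}(z)-\xi_{kJ}$. By first-order optimality, $(\xi,\lambda)$ maximizes the linear function

$$(\xi',\lambda')\mapsto\sum_{k,j}\ell^*_{kj}\xi'_{kj}-10\sum_{k=2}^K\lambda'_k\tag{15}$$

over the feasible set of (13).

For $0\le j<J$, call the pair $(k,j)$ *open* if $z_{k,j+1}\le\rho_{j+1}$, and *closed* otherwise. For an open pair, $\partial\bar f/\partial z_{k,j+1}\le0$, so

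$$|e_{k,j+1}|\ge v_{k,j+1}\ge2^{-j}\delta_j\xi_{kj}.\tag{16}$$

For a closed pair, we claim that

$$\ell^*_{k,j+1}>\ell^*_{kj}.\tag{17}$$

Indeed, the bounds on $z$ give

$$2^j(\ell_{k,j+1}-\ell_{kj})\ge(\tfrac12-\delta_j)\rho_{j+1}-\rho_j-\tfrac94.$$

For $j\le J-2$, the right side equals $7/4$. For $j=J-1$, it is at least $\rho_{J-1}-\frac94>2\cdot2^{J-1}$. Since $\xi_{kJ}\le2$, (17) follows in both cases.

*The constraint on $|\xi|$ is inactive.* For a closed pair, moving mass from $\xi_{kj}$ to $\xi_{k,j+1}$ stays in $P$ and increases (15). If $j=J-1$, this move decreases $|\xi|$, so optimality forces $\xi_{kj}=0$. If $j<J-1$, a small move decreases $|\xi|$ whenever $\xi_{kj}>\xi_{k,j+1}/4$. Optimality therefore forces

$$4^{-j}\xi_{kj}^2\le\tfrac14\cdot4^{-j-1}\xi_{k,j+1}^2.$$

Thus closed pairs contribute at most $|\xi|^2/4$ to $|\xi|^2$. By (16), open pairs contribute at most $\|e\|^2/\delta^2$. Hence $|\xi|<1/\delta$. By convexity, $(\xi,\lambda)$ maximizes (15) over all of $P$.

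*Some row has a large residual.* Put $\sigma_k=\max_{j\ge1}\ell^*_{kj}$. Since $\sigma_K<1$, there is a first index $k$ with $\sigma_k\le5$. Then $\ell^*_{k0}\ge6-\frac12>\sigma_k$, so $(k,0)$ is open by (17).

If $\xi_{k0}<\lambda_k$, we could increase (15) by raising $\xi_{k0}$, taking mass from another entry of the row if necessary. Hence $\xi_{k0}=\lambda_k$.

If $\lambda_k<1$, then $k\ge2$ and $\sigma_{k-1}>5$. Raise $\lambda_k$, $\xi_{k0}$ and the entry attaining $\sigma_{k-1}$ by the same small amount. This stays in $P$ and increases (15) at rate $\ell^*_{k0}+\sigma_{k-1}-10>0$, which is impossible.

Therefore $\xi_{k0}=1$, and (16) gives $|e_{k1}|\ge1/4$. This contradicts $\|e\|\le1/5$. ∎

### Hiding the coordinates

A random rotation hides undiscovered rows from queries of bounded norm. The following lemma lets us make distant queries uninformative while preserving convexity and (2).

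Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Fix a smooth convex function $\psi$ that vanishes on $(-\infty,\frac12]$, is affine on $[3,\infty)$, and has $\psi',\psi''\ge1$ on $[1,2]$.

**Lemma 12.** *There are universal constants $C_0,C_1\ge1$ with the following property. Let $q$ be a finite convex function on a Euclidean space, with $q(0)=0$, that is $H$-Lipschitz on the ball of radius $3R$. Then*

$$[q]_H(x)=\chi(\|x\|/R)\,q(x)+C_0HR\,\psi(\|x\|/R)$$

*is convex and $C_1H$-Lipschitz. Its subgradients $w,w'$ at any points $x,x'$ satisfy*

$$\|w-w'\|\le\|v-v'\|+C_1H\|x-x'\|/R$$

*for some $v\in\partial q(x)$ and $v'\in\partial q(x')$.*

*Proof.* The functions $\chi(\|x\|/R)$ and $\psi(\|x\|/R)$ have gradients $O(1/R)$ and Hessians $O(1/R^2)$, uniformly in the dimension. For smooth $q$, the Hessian of the first term is $\chi\nabla^2q$ plus a matrix of norm $O(H/R)$ supported on $R\le\|x\|\le2R$. The second term is convex, and its Hessian on this annulus is at least $\frac{C_0H}{2R}I$. A large $C_0$ therefore gives convexity. The case of general $q$ follows by mollification.

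Computing directional derivatives shows that the subgradients have the form $\chi(\|x\|/R)v+\omega(x)$ with $v\in\partial q(x)$. Here $\omega$ is bounded by $O(H)$ and is $O(H/R)$-Lipschitz. This gives the Lipschitz bound.

For the last claim, let $\chi_x,\chi_{x'}$ be the two values of the cutoff. If both vanish, only $\omega$ contributes. Otherwise we may assume $\|x\|\le2R$, so that $\|v\|\le H$, and use $\chi_xv-\chi_{x'}v'=\chi_{x'}(v-v')+(\chi_x-\chi_{x'})v$. ∎

Choose

$$\beta=\frac1{30\sqrt{KJ}\,(\rho_J+2)},\qquad R=\max\Bigl\{\frac{4(C_1\Lambda+1)}\beta,\ 4^JC_1\Lambda\Bigr\}.$$

For a matrix $U\in\mathbb R^{\bar d\times KJ}$ with orthonormal columns, define

$$f_U=[\bar f(U^\top\cdot)]_{3R}+\tfrac\beta2\|\cdot\|^2,\qquad h_U=[\bar h(U^\top\cdot)-\bar h(0)]_\Lambda.$$

Neither function depends on $U$ outside the ball of radius $2R$, and $R$ does not depend on $\bar d$.

**Lemma 13.** *The functions $f_U,h_U$ are convex and have the following properties.*

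*(a) $\nabla f_U$ is Lipschitz with constant $L_0=3C_1+2$.*

*(b) $h_U$ satisfies (2) with $(5/\delta,\ 3\cdot4^{-J})$. If $K\le4^J$, it is also $2C_1/\delta$-Lipschitz.*

*(c) $F_U=f_U-h_U$ satisfies $F_U(0)-\inf F_U\le200K\kappa^{2\delta}$.*

*(d) If $\|x\|\ge R/2$, or if row $K$ is dormant at $U^\top x$, then $\|\nabla f_U(x)-w\|>1/6$ for all $w\in\partial h_U(x)$.*

*Proof.* Convexity, (a) and (b) follow from Lemmas 9 and 12. For the second part of (b), note that $K\le4^J$ implies $\Lambda\le2/\delta$.

The function $f_U$ is $\beta$-strongly convex with minimum $f_U(0)=0$. The function $h_U$ is $C_1\Lambda$-Lipschitz with $h_U(0)=0$. For $\|x\|\ge R/2$, this gives $F_U(x)\ge0=F_U(0)$ and $\|\nabla f_U(x)\|\ge C_1\Lambda+1$. So (c) and (d) hold in that region.

For $\|x\|<R/2$ and $z=U^\top x$, we have $F_U(x)=\bar F(z)-\bar F(0)+\frac\beta2\|x\|^2$. Lemma 9(b) then proves (c).

If (d) failed at such a point, then $\|\nabla\bar f(z)+\beta z-v\|\le1/6$ for some $v\in\partial\bar h(z)$. Since $0\le v_{kj}\le1$, this forces $-2\le z_{kj}\le\rho_j+2$, so $\|\beta z\|\le1/30$. Then $\|\nabla\bar f(z)-v\|\le1/5$, contrary to Lemma 11. ∎

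### The query bound

**Theorem 14.** *Let $\delta=100C_1\varepsilon/M\le1/4$, and let $T$ exceed a universal constant. Then $\mathcal Q=\Omega(mT\kappa^{-2\delta})$. This holds already for $\phi=0$ and a globally $L$-Lipschitz $\nabla f$.*

*Proof.* Put $K=\lfloor T\kappa^{-2\delta}/(80000L_0)\rfloor$. Since $\kappa^{2\delta}\le\sqrt T$, we have $1\le K\le T$ for large $T$. Let $\tau=20\varepsilon/\sqrt m$, and draw $U_1,\dots,U_m$ independently and uniformly. Set $x^{\rm in}=0$, $\phi=0$ and

$$f(x)=\frac{\tau^2L_0}L\sum_{i=1}^mf_{U_i}\Bigl(\frac{Lx_i}{\tau L_0}\Bigr),\qquad h(x)=\frac{\tau^2L_0}L\sum_{i=1}^mh_{U_i}\Bigl(\frac{Lx_i}{\tau L_0}\Bigr).$$

The oracle selects the subgradient of least norm.

*The instance is admissible.* By Lemma 13, $\nabla f$ is $L$-Lipschitz and the gap is at most $80000L_0\varepsilon^2K\kappa^{2\delta}/L\le\Delta$. If $\kappa=L/\mu$, then Lemma 13(b) and Minkowski's inequality give (2), because $100\varepsilon/\delta\le M$ and $3\cdot4^{-J}L/L_0\le\mu$. If $\kappa=T$, then $K\le4^J$. In that case $h$ is Lipschitz with constant $40C_1\varepsilon/\delta\le M/2$, and (2) again holds.

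*Each query reveals at most one row.* Consider an algorithm that makes fewer than $mK/2$ queries. Fix a block $i$, and condition on the algorithm's random bits and on all other matrices. Write $U=U_i$. Let $y^1,y^2,\dots$ be the rescaled $i$-th blocks of the queries addressed to block $i$, followed by repetitions of the rescaled $i$-th block of the output. Each $y^n$ is determined by the first $n-1$ answers from this block.

Let $U^{(n)}$ be $U$ with the columns belonging to rows $k>n$ of $z$ set to zero. Consider a simulated run in which the $n$-th query to block $i$ is answered using $U^{(n)}$ in the formulas for $f_U$ and $h_U$. In this run, $y^n$ is a function of $U^{(n-1)}$.

Given $U^{(n-1)}$, each remaining column $u$ of $U$ is uniform on the unit sphere of a subspace of dimension at least $\bar d-KJ$. By Chebyshev's inequality,

$$\Pr\bigl(\|y^n\|\le2R,\ |\langle u,y^n\rangle|\ge1\bigr)\le\frac{4R^2}{\bar d-KJ}.$$

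For large $\bar d$, a union bound shows that the following holds with probability at least $1-1/(3m)$:

$$\text{for every }n\le K,\quad\|y^n\|>2R\ \text{ or rows }n,\dots,K\text{ are dormant at }U^\top y^n.\tag{18}$$

On this event, Lemma 10 shows that the simulated and true functions agree near each $y^n$. By induction, the two runs have the same points $y^1,\dots,y^K$. Hence, with probability at least $2/3$, (18) holds in the true run for all blocks at once.

*The output is not critical.* More than $m/2$ blocks receive at most $K-1$ queries. For each of them, the output block is one of $y^1,\dots,y^K$. By (18) and Lemma 13(d), every $v\in\partial h(x)$ at the output $x$ satisfies

$$\|\nabla f(x)-v\|>\frac\tau6\sqrt{m/2}>2\varepsilon.$$

By (3), $x$ is not $\varepsilon$-critical. Averaging over the matrices gives a fixed instance on which the algorithm succeeds with probability at most $1/3$. Thus $\mathcal Q\ge mK/2$. ∎

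Corollary 7 and Theorem 14 together prove Theorem 1.

**Remark 15.** The bound persists if a block query also returns that block of $\operatorname{prox}_{tf}(x)$, for any $t>0$ chosen by the algorithm. In the simulated run, the $n$-th proximal point is a function of $U^{(n)}$. By the same union bound, either it has norm above $2R$ or rows $n+1,\dots,K$ are dormant there. The simulated and true $f_U$ then agree near this point, so by convexity it is the true proximal point. Thus solving proximal DC subproblems exactly, with any weights, does not avoid the bound.

## 5 Applications

Consider the sparse learning model of [5], which is also the main nonsmooth example in [4]:

$$\min_x\ f(x)+\lambda\|x\|_1-\lambda|||x|||_k.$$

Here $|||x|||_k$ is the sum of the $k$ largest absolute entries of $x$. Its subgradients have norm at most $\sqrt k$, so (2) holds with $M=2\lambda\sqrt k$ and $\mu=0$. For any convex block-smooth loss, $T\ge1$ and $\varepsilon\le2\lambda\sqrt k$, Corollary 7 gives an $\varepsilon$-critical point in

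$$O\Bigl(m\,(L\Delta/\varepsilon^2)^{1-\varepsilon/(2000\lambda\sqrt k)}\Bigr)$$

block queries. The exponent depends on the sparsity level and not on the dimension. A weakly convex loss is handled by the reduction following (2).

This bound counts queries; forming the momentum also requires storing the steps of the current stage. We have not optimized the constants, and the gain is small at high accuracy. Theorem 14 shows that a small gain is unavoidable for any method that knows $h$ only through its subgradients and condition (2). It does not exclude faster methods that use the explicit form of a particular penalty, or that work in low dimension.

## 6 Conclusion

A nonsmooth concave part permits a speed-up of $\kappa^{\Theta(\varepsilon/M)}$ over unaccelerated proximal DC and CD methods, and no more. Power-law momentum attains a speed-up of this form, and the unaccelerated order $mL\Delta/\varepsilon^2$ is optimal exactly when $\varepsilon\log\kappa=O(M)$. The sharp constant in the exponent remains open, as does the complexity when $h$ is known and only queries to $f$ are counted.

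## References

1. H. Abbaszadehpeivasti, E. de Klerk, M. Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). *J. Optim. Theory Appl.* 202, 2024.
2. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.* 28, 2018.
3. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
4. Q. Deng, C. Lan. Efficiency of coordinate descent methods for structured nonconvex optimization. arXiv:1909.00918, 2019.
5. J. Gotoh, A. Takeda, K. Tono. DC formulations and algorithms for sparse optimization problems. *Math. Program.* 169, 2018.
6. S. Gratton, Ph. L. Toint. Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970, 2026.
7. P. V. Hai, J. A. Rosenfeld. The gradient descent method from the perspective of fractional calculus. *Math. Methods Appl. Sci.* 44, 2021.
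8. K. Khamaru, M. J. Wainwright. Convergence guarantees for a class of non-convex and non-smooth optimization problems. *J. Mach. Learn. Res.* 20, 2019.
9. S. Kong, A. S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. *Math. Oper. Res.* 49, 2024.
10. G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
11. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.
12. H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.
13. Q. Lin, Z. Lu, L. Xiao. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. *SIAM J. Optim.* 25, 2015.
14. H. Maskan, P. Halvachi, S. Sra, A. Yurtsever. Randomized block coordinate DC programming. arXiv:2411.11664, 2024.
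15. B. Wen, X. Chen, T. K. Pong. A proximal difference-of-convex algorithm with extrapolation. *Comput. Optim. Appl.* 69, 2018.
16. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
17. D. Yarotsky. Corner gradient descent. arXiv preprint, 2025.
18. G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.
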